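# ON THE POSSIBLE SUBDIFFERENTIALS OF SUPREMA OF CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

### 1. Introduction.

Let $X$ be a real Fréchet space, possibly of finite dimension, and let $Y$ be its dual. Topological terms applied to subsets of $Y$ refer to $\sigma(Y,X)$. Convex functions on $X$ take their values in $]-\infty,+\infty]$, and when $f(x_0)$ is finite, the *subdifferential* of $f$ at $x_0$ is the closed convex set

$$\partial f(x_0)=\{y\in Y\mid \forall x\in X: f(x)\ge f(x_0)+\langle x-x_0,y\rangle\}.$$

For convex functions $f_1$ and $f_2$ with $f_1(x_0)=f_2(x_0)<+\infty$, put

$$A=\partial f_1(x_0),\qquad B=\partial f_2(x_0),\qquad C=\partial(\sup(f_1,f_2))(x_0).$$

Then $C\supseteq A\cup B$. M. Valadier proved that

$$C=\operatorname{clconv}(A\cup B)\tag{1}$$

when both functions are continuous at $x_0$, and C. Lescarret asked whether (1) is always true; see [3] for this history. A. Brøndsted [3] answered with two lower semi-continuous functions on the line for which $A=B=\emptyset$ and $C=\mathbb R$. He then showed that, for lower semi-continuous functions, $C$ can be computed from the $\varepsilon$-subdifferentials of $f_1$ and $f_2$.

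Brøndsted's formula has since been extended to arbitrary families, notably by A. Hantoute, M. A. López and C. Zălinescu [8], and recently by S. Caro and A. Hantoute [4]. Exact formulas are available under the conditions on the effective domains due to R. T. Rockafellar [12] and to H. Attouch and H. Brezis [2]; for suprema, see also [7]. There are counterexamples too. R. R. Phelps [11] gave several concerning pairs of convex functions in Hilbert space. J. von Neumann's theorem that $\ell_2$ has two dense operator ranges meeting only at the origin $o$, see [6], yields indicator functions with $A=B=\{o\}$ and $C=Y$.

We consider the inverse question, which does not seem to have been treated: *which triples $(A,B,C)$ occur for lower semi-continuous convex functions?* More generally, which sets can be prescribed simultaneously as the subdifferentials of the suprema of subfamilies of one family?

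The *barrier cone* of a non-empty closed convex set $G\subseteq Y$ is

$$b(G)=\{x\in X\mid \sigma_G(x)<+\infty\},\qquad\text{where }\ \sigma_G(x)=\sup_{y\in G}\langle x,y\rangle .$$

We call non-empty closed convex sets $G_1,\dots,G_k$ *linked* if their barrier cones are all finite-dimensional and

$$\operatorname{ri}b(G_1)\cap\dots\cap\operatorname{ri}b(G_k)\neq\emptyset,$$

where "ri" denotes relative interior. For separable $X$ and non-empty $A$ and $B$, the answer is an alternative. If $A$ and $B$ are linked, then (1) holds. If they are not, then *every* closed convex set containing $A\cup B$ occurs as $C$.

The first half follows from the calculus of relative interiors, and the new part is the second. Both are special cases of our main result, Theorem 1. For separable $X$, it characterizes the possible non-empty subdifferentials of countably many suprema, finite or infinite, formed from a countable family. Empty subdifferentials are treated in section 3, where the list of triples in separable spaces is completed.

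Theorem 2 shows what stands in the way of removing separability. In a Banach space $X$, formula (1) fails for some lower semi-continuous pair with $C$ bounded if and only if $X$ has an infinite-dimensional separable quotient.

### 2. Main results.

We normalize by taking $x_0=o$ and letting all functions vanish there. Let $I$ be a non-empty, at most countable set. Let $\mathcal S$ be an at most countable collection of non-empty subsets of $I$ which includes the one-point sets. Members of $\mathcal S$ may be infinite. For a family $(f_i)_{i\in I}$ and a non-empty $U\subseteq I$, we write $f_U=\sup_{i\in U}f_i$.

A system $(C_S)_{S\in\mathcal S}$ of closed convex subsets of $Y$ is *realizable* if there are lower semi-continuous convex functions $f_i$ with $f_i(o)=0$ and

$$\partial f_S(o)=C_S\qquad\text{for all } S\in\mathcal S .$$

Such a system is *increasing*, i.e. $S\subseteq T$ implies $C_S\subseteq C_T$.

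A *cluster* is a non-empty finite subcollection $\mathcal A$ of $\mathcal S$ whose members have a non-empty intersection. This intersection is the *core* of $\mathcal A$. Clusters $\mathcal A_1,\dots,\mathcal A_k$ *cover* a set $T$ if $T$ is contained in the union of their cores.

We need two lemmas. The first allows us to pass from finite to infinite sums of segments while keeping control of all intersections. It is modelled on the idea of P. Erdős and E. G. Straus [5] of making linear independence survive infinite summation.

**LEMMA 1.** *Let $z_0,z_1,\dots$ be points of a Fréchet space $Z$, and let $\alpha_1,\alpha_2,\dots$ be positive numbers. There are numbers $\delta_0=1$ and $\delta_n\in\,]0,\alpha_n]$, $n\ge1$, with the following properties. For each set $M$ of non-negative integers,*

$$K(M)=\Big\{\sum_{n\in M}t_nz_n\ \Big|\ 0\le t_n\le\delta_n\Big\}$$

*is well defined, compact and convex. With $K_N(M)=K(M\cap\{0,\dots,N\})$, every non-empty family $(M_i)_{i\in T}$ satisfies*

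$$\bigcap_{i\in T}K(M_i)=\operatorname{cl}\bigcup_{N}\bigcap_{i\in T}K_N(M_i).\tag{2}$$

**PROOF.** Let $d$ be a complete translation invariant metric for $Z$, and suppose that $\delta_0,\dots,\delta_N$ have been chosen. There are only finitely many sets $K_N(M)$. They are compact and contain $o$. Hence there is an $\eta_N>0$ such that a point within $\eta_N$ of each member of a non-empty collection of these sets is within $2^{-N}$ of the intersection of that collection. Otherwise, for some collection, there would be a sequence whose distances to all members tend to $0$ while its distance to the intersection exceeds $2^{-N}$. A subsequence would converge to a point of the intersection, which is absurd.

We take $\eta_N\le\eta_{N-1}$ when $N\ge 1$, and choose $\delta_{N+1}\in\,]0,\alpha_{N+1}]$ so that

$$d(tz_{N+1},o)\le 2^{-N-1}\eta_N\qquad\text{for } 0\le t\le\delta_{N+1}.$$

When all choices have been made, we have $\sum_{n>N}d(t_nz_n,o)\le2^{-N}\eta_N$ for $0\le t_n\le\delta_n$. The series defining $K(M)$ therefore converges uniformly on the compact set $\prod_{n\in M}[0,\delta_n]$, so $K(M)$ is compact and convex. Also, each point of $K(M)$ is within $\eta_N$ of $K_N(M)$. A point of $\bigcap_T K(M_i)$ is thus within $2^{-N}$ of $\bigcap_T K_N(M_i)$ for every $N$. This is one inclusion in (2), and the other is obvious. ∎

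From now on, $Z=X\times\mathbb R$ and $e=(o,1)$. The second lemma solves our problem for the tangent cones to the epigraphs. Given closed convex cones $E_S\subseteq Z$, $S\in\mathcal S$, we call a cluster $\mathcal A$ *finite-dimensional* if $E_S$ is finite-dimensional for each $S\in\mathcal A$, and we then put

$$R(\mathcal A)=\sum_{S\in\mathcal A}\operatorname{ri}E_S .$$

**LEMMA 2.** *Let $X$ be separable, and let $(E_S)_{S\in\mathcal S}$ be closed convex cones in $Z$. There exist convex functions $f_i$ with $f_i(o)=0$ and*

$$E_S=\operatorname{cl}(\mathbb R_+\operatorname{epi}f_S)\qquad\text{for all } S\in\mathcal S\tag{3}$$

*if and only if the following conditions hold:*

(i) *$e\in E_T\subseteq E_S$ whenever $S,T\in\mathcal S$ and $S\subseteq T$;*

(ii) *$-e\notin R(\mathcal A)$ for every finite-dimensional cluster $\mathcal A$;*

(iii) *$R(\mathcal A_1)\cap\dots\cap R(\mathcal A_k)\subseteq E_T$ whenever finite-dimensional clusters $\mathcal A_1,\dots,\mathcal A_k$ cover $T\in\mathcal S$.*

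*In that case the $f_i$ may be taken lower semi-continuous, with compact effective domains.*

**PROOF.** Suppose first that (3) holds, and put $P_U=\mathbb R_+\operatorname{epi}f_U$ for non-empty $U\subseteq I$. The epigraphs are convex and contain the origin. Hence the $P_U$ are convex cones, and $P_{U\cup U'}=P_U\cap P_{U'}$. Also $e\in P_U$ and $-e\notin P_U$. This gives (i).

If $E_S$ is finite-dimensional, then $\operatorname{ri}E_S=\operatorname{ri}P_S\subseteq P_S$. So a finite-dimensional cluster $\mathcal A$ with core $U$ satisfies $R(\mathcal A)\subseteq P_U$, whence (ii). If the clusters in (iii) have cores $U_1,\dots,U_k$, then

$$\bigcap_j R(\mathcal A_j)\subseteq\bigcap_j P_{U_j}=P_{U_1\cup\dots\cup U_k}\subseteq P_T\subseteq E_T .$$

Conversely, assume (i)–(iii). Let $V$ be the linear span of $e$ and all the finite-dimensional cones $E_S$. Its dimension is at most countable. Fix a countable base for the topology of $Z$, and let $(S_n,W_n)$, $n\ge2$, run through all pairs in which $S_n\in\mathcal S$ and $W_n$ is a basic open set meeting $E_{S_n}$. Call $n\ge 2$ *free* if $E_{S_n}$ is infinite-dimensional.

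Put $z_0=e$ and $z_1=-e$, and choose points $z_n=(x_n,r_n)\in W_n\cap E_{S_n}$, $n\ge2$, recursively. If $n$ is not free, take $z_n\in\operatorname{ri}E_{S_n}$. If $n$ is free, take $z_n$ outside $V+\operatorname{span}\{z_0,\dots,z_{n-1}\}$. To see that this is possible, write that subspace as a countable union of finite-dimensional subspaces. Each of them meets $E_{S_n}$ in a closed set with empty interior relative to $E_{S_n}$, because a non-empty relatively open part of a convex set has the same affine hull as the whole set. Baire's theorem, applied to $E_{S_n}$, now provides $z_n$. By construction, the $z_n$ with $n$ free are linearly independent modulo $V$.

Apply Lemma 1 with $\alpha_n$ so small that $\sum_{n\ge2}\alpha_n|r_n|\le\frac12$. For $i\in I$ put

$$M_i=\{0\}\cup\{n\ge2\mid i\in S_n\},\qquad K_i=K(M_i),\qquad f_i(x)=\inf\{r\mid (x,r)\in K_i\}.$$

Since $K_i$ is compact and convex, $\operatorname{epi}f_i=K_i+\mathbb R_+e$. Thus $f_i$ is convex and lower semi-continuous, with compact effective domain.

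Every point $z\in K_N(M_i)$ has the form

$$z=v+\sum_{n\le N,\ n\text{ free}}t_nz_n,\tag{4}$$

where $v\in V$, $t_n\ge0$, and $t_n=0$ unless $i\in S_n$. Moreover:

(5) *Either $v\in\mathbb R_+e$, or $v\in R(\mathcal A)$ for a finite-dimensional cluster $\mathcal A\subseteq\{S_2,\dots,S_N\}$ whose core contains $i$.*

In fact, let $\mathcal A$ consist of the sets $S_n$ for which $n\geq 2$ is not free and $z_n$ occurs with a positive coefficient. If there are none, then $v\in\mathbb R_+e$. Otherwise $v\in R(\mathcal A)$, since $e\in E_S$, and since $\operatorname{ri}E_S$ is stable under multiplication by positive numbers and under addition of elements of $E_S$. By the linear independence modulo $V$, the point $v$ and the numbers $t_n$ in (4) are determined by $z$ alone. In particular, they do not depend on $i$.

We first check that $f_i(o)=0$. If $z=-te\in K_N(M_i)$ with $t>0$, then $v=-te$, and (5) contradicts (ii). Hence $K_N(M_i)\cap K_N(\{1\})=\{o\}$ for all $N$, and (2) gives $K_i\cap K(\{1\})=\{o\}$. As $K_i$ is convex and contains the origin, it contains no negative multiple of $e$. So $f_i(o)=0$.

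Next let $T\in\mathcal S$. We claim that

$$\bigcap_{i\in T}K_i\subseteq E_T.\tag{6}$$

By (2), it suffices to consider a point $z\in\bigcap_TK_N(M_i)$. Write it as in (4). If $t_n>0$, then every $i\in T$ belongs to $S_n$, so $z_n\in E_{S_n}\subseteq E_T$ by (i). It remains to see that $v\in E_T$. This is clear if $v\in\mathbb R_+e$. Otherwise (5) provides, for each $i\in T$, a finite-dimensional cluster $\mathcal A_i$ with $i$ in its core and $v\in R(\mathcal A_i)$. These clusters are subcollections of $\{S_2,\dots,S_N\}$, so only finitely many of them are distinct, even when $T$ is infinite. They cover $T$, and (iii) gives $v\in E_T$. This proves (6).

Finally, let $f_T(x)<+\infty$. For $i\in T$, the point $(x,f_i(x))$ lies in $K_i$, and by minimality it is represented with coefficient $0$ on $z_0$. Hence $|f_i(x)|\le\frac12$ for all $i\in T$. It follows that $0\le f_T(x)-f_i(x)\le1=\delta_0$, and so $(x,f_T(x))\in K_i$. Therefore

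$$\operatorname{epi}f_T=\Big(\bigcap_{i\in T}K_i\Big)+\mathbb R_+e,$$

which is contained in $E_T$ by (6). On the other hand, $\operatorname{epi}f_T$ contains $\delta_nz_n$ whenever $S_n=T$, and these $z_n$ are dense in $E_T$. This proves (3). ∎

For a system $(C_S)$ and a cluster $\mathcal A$, we write $C_{\mathcal A}=\bigcap_{S\in\mathcal A}C_S$.

**THEOREM 1.** *Let $X$ be a separable Fréchet space. A system $(C_S)_{S\in\mathcal S}$ of non-empty closed convex subsets of $Y$ is realizable if and only if it is increasing and satisfies the following condition:*

(R) *If clusters $\mathcal A_1,\dots,\mathcal A_k$ cover $T\in\mathcal S$, and $C_{\mathcal A_1},\dots,C_{\mathcal A_k}$ are linked, then*

$$C_T\subseteq\operatorname{clconv}(C_{\mathcal A_1}\cup\dots\cup C_{\mathcal A_k}).$$

*The realizing functions may be taken with compact effective domains.*

**PROOF.** For a closed convex set $G\subseteq Y$ and a convex cone $P\subseteq Z$ containing $e$, put

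$$E(G)=\{(x,r)\mid\forall y\in G:\langle x,y\rangle\le r\},\qquad \Gamma(P)=\{y\mid\forall(x,r)\in P:\langle x,y\rangle\le r\}.$$

By separation we have $\Gamma(E(G))=G$, and

$$\operatorname{cl}P=E(\Gamma(P))\qquad\text{if }\Gamma(P)\neq\emptyset.\tag{7}$$

For (7), note that a point outside $\operatorname{cl}P$ is separated from it by a form $\langle x,y\rangle-sr$ which is non-positive on $P$ and positive at the point. Here $s\ge0$. Adding a small positive multiple of $\langle x,y_0\rangle-r$, with $y_0\in\Gamma(P)$, makes $s>0$, and then $y/s\in\Gamma(P)$.

Since $\partial f_S(o)=\Gamma(\mathbb R_+\operatorname{epi}f_S)$, it follows that lower semi-continuous convex functions $f_i$ with $f_i(o)=0$ realize the system exactly when (3) holds with $E_S=E(C_S)$. We therefore translate the conditions of Lemma 2. Condition (i) says that the system is increasing. Assume this.

Let $\mathcal A$ be a cluster. The set $C_{\mathcal A}$ contains $C_{\{i\}}$ for each $i$ in the core, and so it is non-empty. As $\Gamma(\sum_{S\in\mathcal A}E_S)=C_{\mathcal A}$, we obtain from (7)

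$$E(C_{\mathcal A})=\operatorname{cl}\sum_{S\in\mathcal A}E_S .$$

Thus $\mathcal A$ is finite-dimensional if and only if $b(C_{\mathcal A})$ is. In finite dimension, relative interiors commute with sums and are unchanged by closure [12, Theorem 6.3 and Corollary 6.6.2]. Together with the description of the relative interior of an epigraph [12, Lemma 7.3], this gives, for finite-dimensional $\mathcal A$,

$$R(\mathcal A)=\operatorname{ri}E(C_{\mathcal A})=\{(x,r)\mid x\in\operatorname{ri}b(C_{\mathcal A}),\ r>\sigma_{C_{\mathcal A}}(x)\}.$$

In particular, (ii) holds automatically. We also see that, for finite-dimensional clusters, $\bigcap_jR(\mathcal A_j)$ is non-empty exactly when the sets $C_{\mathcal A_j}$ are linked. In that case its closure is, by [12, Theorem 6.5],

$$\bigcap_jE(C_{\mathcal A_j})=E\Big(\operatorname{clconv}\bigcup_jC_{\mathcal A_j}\Big).$$

Since $E(G)\subseteq E(C_T)$ is equivalent to $C_T\subseteq G$, condition (iii) is equivalent to (R). ∎

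If no $b(C_S)$ is finite-dimensional, then (R) is void. Thus, *when $X$ is separable and infinite-dimensional, every increasing system of non-empty compact convex sets is realizable.* The alternative announced in section 1 also follows.

**COROLLARY.** *Let $X$ be separable, and let $A_1,\dots,A_m$, $m\ge2$, be non-empty closed convex subsets of $Y$. Consider all lower semi-continuous convex functions $f_1,\dots,f_m$ with $f_i(o)=0$ and $\partial f_i(o)=A_i$. If $A_1,\dots,A_m$ are linked, the only possible value of $\partial(\sup_i f_i)(o)$ is $\operatorname{clconv}\bigcup_iA_i$. Otherwise the possible values are all the closed convex sets containing $\bigcup_iA_i$.*

**PROOF.** Let $\mathcal S$ consist of $I=\{1,\dots,m\}$ and the one-point sets, and let $C_{\{i\}}=A_i\subseteq C_I$. Apart from $\{I\}$, every cluster $\mathcal A$ has a core $\{i\}$, and then $C_{\mathcal A}=A_i$. So (R) is trivial unless $T=I$ and the cover does not use $\{I\}$. In that case it says that $C_I\subseteq\operatorname{clconv}\bigcup_iA_i$ if $A_1,\dots,A_m$ are linked. ∎

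We turn to Banach spaces which need not be separable. Three known results will be used.

- A. I. Markushevich, see [9, section 1.f]: an infinite-dimensional separable Banach space has a biorthogonal sequence whose vectors span a dense subspace.
- S. A. Saxon and A. Wilansky [13]: if a Banach space has no infinite-dimensional separable quotient, then all its dense subspaces are barrelled.
- H. Attouch and H. Brezis [2]: if $F_1$ and $F_2$ are closed convex sets in a Banach space and $\mathbb R_+(F_1-F_2)$ is the whole space, then the normal cone to $F_1\cap F_2$ at any of its points is the sum of the normal cones to $F_1$ and $F_2$.

**THEOREM 2.** *For a Banach space $X\ne\{o\}$, the following are equivalent:*

(a) *$X$ has an infinite-dimensional separable quotient.*

(b) *For every finite $I$, every increasing system of non-empty, $\sigma(Y,X)$-compact and $\sigma(Y,X)$-separable convex sets, indexed by all non-empty subsets of $I$, is realizable.*

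(c) *There is a pair of lower semi-continuous convex functions on $X$ for which $C$ is bounded and* (1) *fails.*

**PROOF.** (a) ⇒ (b). Take a Markushevich sequence in the quotient, lift its vectors to $X$, and compose its functionals with the quotient map. After scaling, we have a biorthogonal sequence $(x_k,u_k)$ in $X\times Y$ with $\|x_k\|=1$. Since the quotient map is open, the subspace

$$D=\{x\in X\mid\langle x,u_k\rangle=0\text{ for all but finitely many }k\}$$

is dense. Re-index the sequence by the triples $(S,n,i)$ with $i\in S\subseteq I$ and $n\ge1$, and put

$$w_{S,n,i}=u_{S,n,i}-|S|^{-1}\sum_{j\in S}u_{S,n,j}.$$

For each $S$, choose a sequence $(y_{S,n})_{n}$ in $C_S$ all of whose tails are dense in $C_S$. Define

$$f_i(x)=\sup\big\{\langle x,\,y_{S,n}+n2^nw_{S,n,i}\rangle-n^{-1}\ \big|\ S\ni i,\ n\ge1\big\}.$$

These functions are convex and lower semi-continuous, and $f_i(o)=0$.

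Fix a non-empty $T\subseteq I$. Since $\sum_{i\in T}w_{T,n,i}=o$, averaging over $i\in T$ gives $f_T(x)\ge\langle x,y_{T,n}\rangle-n^{-1}$ for all $n$. Hence $f_T\ge\sigma_{C_T}$, and $\partial f_T(o)\supseteq C_T$.

For the opposite inclusion, put

$$h=-\sum_{S}\sum_{n\geq 1}\sum_{j\in S\cap T}2^{-n}x_{S,n,j},$$

and let $x=x'+th$ with $x'\in D$ and $t>0$. For all but finitely many triples with $i\in S\cap T$, we have

$$\langle x,\,y_{S,n}+n2^nw_{S,n,i}\rangle=\langle x,y_{S,n}\rangle-tn\Big(1-\frac{|S\cap T|}{|S|}\Big).\tag{8}$$

If $S\subseteq T$, the right-hand side is at most $\sigma_{C_T}(x)$, because $C_S\subseteq C_T$. If $S\not\subseteq T$, it tends to $-\infty$ as $n\to\infty$, because $C_S$ is bounded. So the left-hand side of (8) exceeds $\sigma_{C_T}(x)$ for only finitely many triples with $i\in S\cap T$. Owing to the terms $-n^{-1}$ in the definition of $f_i$, it follows that

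$$f_T(sx)\le s\,\sigma_{C_T}(x)\qquad\text{for all small } s>0.$$

Every $y\in\partial f_T(o)$ therefore satisfies $\langle x,y\rangle\le\sigma_{C_T}(x)$. The points $x$ considered are dense in $X$, and $\sigma_{C_T}$ is norm continuous. Hence $y\in C_T$.

(b) ⇒ (c). Take $A=B=\{o\}$, and let $C$ be a non-degenerate segment containing $o$.

(c) ⇒ (a). Suppose that (a) fails. Let $f_1,f_2$ be lower semi-continuous convex functions vanishing at $o$, with $C$ bounded. We show that each $y\in C$ lies in $\operatorname{conv}(A\cup B)$, so that (1) holds. Given such a $y$, we note:

(9) *If $y'\in Y$ is non-positive on $\operatorname{dom}f_1\cap\operatorname{dom}f_2$, then $y'=o$.*

Indeed, $y+\mathbb R_+y'\subseteq C$.

Consider the closed bounded convex set

$$Q=\{x\mid\|x\|\le1,\ f_1(x)\le1,\ f_2(x)\le1\}.$$

It contains a positive multiple of each point of $\operatorname{dom}f_1\cap\operatorname{dom}f_2$. By (9), the subspace $L=\mathbb R_+(Q-Q)$ is dense, and therefore barrelled. The set $L\cap\operatorname{cl}(Q-Q)$ is a barrel in $L$, so $\operatorname{cl}(Q-Q)$ contains a closed ball about $o$ of some radius $2\rho>0$. By successive approximation, each $x$ with $\|x\|\le\rho$ can be written as $\sum_{n\ge1}2^{-n}(a_n-b_n)$ with $a_n,b_n\in Q$. Hence $x\in Q-Q$. Consequently

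$$\operatorname{epi}f_1-\operatorname{epi}f_2=(\operatorname{dom}f_1-\operatorname{dom}f_2)\times\mathbb R$$

is a neighbourhood of the origin in $Z$.

The form $(y,-1)$ is normal to $\operatorname{epi}f_1\cap\operatorname{epi}f_2$ at the origin. By the Attouch–Brezis theorem, it equals $(y_1,-\lambda_1)+(y_2,-\lambda_2)$ with $(y_i,-\lambda_i)$ normal to $\operatorname{epi}f_i$ there. Here $\lambda_i\ge0$ and $\lambda_1+\lambda_2=1$. If $\lambda_i>0$, then $y_i/\lambda_i\in\partial f_i(o)$. If $\lambda_i=0$, then $y_i=o$ by (9). Thus $y\in\operatorname{conv}(A\cup B)$. ∎

### 3. Remarks.

The necessity part of Lemma 2 makes no use of lower semi-continuity. So, in a separable Fréchet space, any system $(\partial f_S(o))_{S\in\mathcal S}$ produced by convex functions vanishing at $o$ is also produced by lower semi-continuous ones with compact effective domains.

Clusters with more than one member cannot be omitted from (R). Let $X=Y=\mathbb R^3$, with standard basis $a_1,a_2,a_3$, let $I=\{1,2,3\}$, and let $C_S$ be the polar cone of $D_S$, where

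$$D_1=\{x\mid\langle x,a_3\rangle\ge0\},\qquad D_2=\mathbb R_+a_1+\mathbb R_+a_2,$$

$$D_{12}=\mathbb R_+a_1,\qquad D_3=D_{13}=\mathbb R_+a_2,\qquad D_{23}=D_{123}=\{o\}.$$

The system is increasing, and $b(C_S)=D_S$. Sets $C_{S_1},\dots,C_{S_k}$ are linked only when they coincide, and then they equal $C_{S_1\cup\dots\cup S_k}$. So (R) holds for one-member clusters. However, the clusters $\{\{1,2\},\{1,3\}\}$ and $\{\{2\}\}$ cover $\{1,2\}$, and both have $C_{\mathcal A}=C_2$, while $C_{12}\not\subseteq C_2$. The system is not realizable.

Lemma 2 also applies when some subdifferentials are empty, and we use it to complete the list of triples for separable $X$. Suppose first that $X$ is infinite-dimensional and $A=\emptyset$. Then *every* pair of closed convex sets $B\subseteq C$ occurs. Take $E_1=Z$, $E_2=E(B)$ and $E_{12}=E(C)$, where $E(\emptyset)=Z$. Conditions (i) and (ii) are clear. So is (iii), because $\{I\}$ is the only cluster which can be finite-dimensional and have $1$ in its core.

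Now let $X=\mathbb R^d$, $d\ge1$. For two functions, Lemma 2 requires that $e\in E_{12}\subseteq E_1\cap E_2$, with $E_{12}=E_1\cap E_2$ if $\operatorname{ri}E_1$ meets $\operatorname{ri}E_2$, and that none of the three cones has $-e$ in its relative interior. By separation, $\Gamma(E_i)=\emptyset$ means that $-e\in E_i$. In that case $E_i=N_i^\circ\times\mathbb R$, where $N_i^\circ$ is the polar of a closed convex cone $N_i\subseteq Y$, and the last requirement says that $N_i$ is not a subspace. There are two cases.

*If $A=\emptyset$ and $B\ne\emptyset$, the possible sets $C$ are the sets $\operatorname{cl}(B+N)$, with $N$ a closed convex cone which is not a subspace, and the closed convex sets containing $B$ and a line parallel to a half-line in $B$.* The first kind corresponds to $E_{12}=E_1\cap E_2$. If this equality fails, the relative interiors are disjoint, and some $y\ne o$ is non-positive on $N_1^\circ$ and non-negative on $b(B)$. Then $-y$ is a recession direction of $B$, and $y$ vanishes on $b(C)$, so $C$ is of the second kind. Conversely, a set of the second kind provides such a $y$, and it is realized by taking $N_1=\mathbb R_+y$.

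*If $A=B=\emptyset$, the possible sets $C$ are the empty set and the closed convex sets containing a line.* The empty set arises from $f_1=f_2$. If $C\ne\emptyset$, then $E_{12}\ne E_1\cap E_2$, so some $y\neq o$ separates $N_1^\circ$ from $N_2^\circ$, and this $y$ vanishes on $b(C)$. For the converse, take $N_1=\mathbb R_+y=-N_2$, with $y$ the direction of the line. For $d=1$, the only non-empty possibility is thus $C=\mathbb R$, as in Brøndsted's example.

For non-separable spaces we have not obtained a full description. According to the recent preprint [10], see also [1], there is under the continuum hypothesis an infinite-dimensional Banach space without an infinite-dimensional separable quotient, whereas there is none if the continuum is real-valued measurable. Granted these results, Theorem 2 shows that under the continuum hypothesis Theorem 1 and its corollary fail for some non-separable Banach space. It also shows that the statement "(c) holds in every infinite-dimensional Banach space" is independent of ZFC, relative to the consistency of a measurable cardinal.
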